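# On the Least Dimension of a Geodesically Convex Formulation for the Brascamp-Lieb Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vishnoi and Yıldız wrote the logarithm of the Brascamp-Lieb constant of a datum $(B,p)$ on $\mathbb R^n$ as the supremum of a geodesically concave function on a manifold of dimension $n(n+1)/2-1$. We ask how far this dimension can be lowered. We allow any complete Riemannian manifold that depends only on $B$, and any geodesically concave objective that is a sum of continuous terms, each involving one exponent.

In this model no dimension can be saved in the worst case. For every fixed approximation factor, there are polynomially many rank-one maps, with polynomially bounded integer entries, that require dimension $n(n+1)/2-1$. For structured maps we give a new formulation that can be quadratically smaller than both formulations of Vishnoi and Yıldız. For connected rank-one tuples it is optimal among exact formulations that are affine in $p$. Finally, we consider smooth exact formulations that are linear in $p$, serve all rank-one data at once, and attain their optimum on simple data. Among these, the one of Vishnoi and Yıldız is the only one of least dimension, up to isometry and scaling.

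## 1 Introduction

**The Brascamp-Lieb Constant.** The inequalities of Hölder, Young and Loomis-Whitney belong to a single family, introduced by Brascamp and Lieb [BL76]. Throughout, $n\ge2$.

**Definition 1.1 (Datum and Constant).** A *datum* $(B,p)$ consists of surjective linear maps $B_j:\mathbb R^n\to\mathbb R^{n_j}$ and exponents $p_j\ge0$, for $j\in[m]$. Its constant $\mathrm{BL}(B,p)$ is the least $C\in(0,\infty]$ such that
$$\int_{\mathbb R^n}\prod_j f_j(B_jx)^{p_j}\,dx\le C\prod_j\Big(\int f_j\Big)^{p_j}$$
for all non-negative integrable $f_j$. The datum is *feasible* if this constant is finite. We write $P_B$ for the set of feasible $p$, and $V_B(p):=2\log\mathrm{BL}(B,p)$.

Bennett *et al.* [BCCT08] proved that $p\in P_B$ if and only if $\sum_jp_jn_j=n$ and $\dim U\le\sum_jp_j\dim(B_jU)$ for all subspaces $U$. In particular, $P_B$ is a polytope. A feasible datum is *simple* if the inequality is strict whenever $0\ne U\ne\mathbb R^n$. Lieb [Lie90] proved that $V_B(p)$ is the supremum, over positive definite matrices $A_j$, of
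$$L_{B,p}(A):=\sum_jp_j\log\det A_j-\log\det\Big(\sum_jp_jB_j^\top A_jB_j\Big).$$

**Geodesically Convex Formulations.** Garg *et al.* [GGOW18] reduced the computation of $\mathrm{BL}(B,p)$ to operator scaling, which is geodesically convex [AGLOW18]. The dimension of the resulting problem can be exponential in the bit length of $p$. Vishnoi and Yıldız [VY18] removed this dependence on $p$.

**Theorem 1.2 (Two Formulations [VY18]).** *For a feasible datum, $L_{B,p}$ is geodesically concave on $\prod_j\mathbb S^{n_j}_{++}$, and*
$$F_{B,p}(X):=\log\det X-\sum_jp_j\log\det(B_jXB_j^\top)$$
*is geodesically concave on $\mathbb S^n_{++}$. Here each positive definite cone carries the Hessian metric of $-\log\det$.*

The function $F_{B,p}$ also has supremum $V_B(p)$, and it is invariant under scaling. We may therefore restrict it to
$$\mathcal M_n:=\{X\in\mathbb S^n_{++}:\det X=1\},\qquad N:=\dim\mathcal M_n=\frac{n(n+1)}2-1.$$

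**Earlier Work on the Limits of This Approach.** Later algorithms use the Thompson metric on the same cone [WS22] or, for membership in $P_B$, a Euclidean building [Hir26]. Lower bounds in geodesically convex optimization concern the number of oracle queries [HM21, CB22, Cri26], the distance to approximate optimizers [FR21], and barrier parameters [CNW26]. In each of these bounds the manifold is given. We know of no earlier lower bound on the dimension of a Brascamp-Lieb formulation when the manifold, the metric and the objective may all be redesigned.

**Our Contribution.** As in the theory of extended formulations [Yan91], we fix part of the input and allow the construction to depend on it arbitrarily.

**Definition 1.3 (Formulation).** Let $\Delta\ge0$. A *$\Delta$-formulation* for $B$ consists of a connected complete Riemannian manifold $Y$ and continuous functions $G_j:\mathbb R_{\ge0}\times Y\to\mathbb R$ with the following property. For every $p\in P_B$, the function $G(p,y):=\sum_jG_j(p_j,y)$ is geodesically concave in $y$, and
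$$\Big|\sup_{y\in Y}G(p,y)-V_B(p)\Big|\le\Delta.$$
Its *dimension* is $\dim Y$. It is *exact* if $\Delta=0$, and *affine* if every $G_j$ is affine in $p_j$.

A $\Delta$-formulation determines $\mathrm{BL}(B,p)$ within a factor $e^{\Delta/2}$. We assume nothing about the curvature of $Y$. The terms $G_j$ need not be smooth, efficiently computable, or individually concave.

Both functions in Theorem 1.2 give exact formulations. For $L_{B,p}$, absorbing $p_j$ into $A_j$ gives the objective
$$\sum_j\big(p_j\log\det A_j-n_jp_j\log p_j\big)-\log\det\sum_jB_j^\top A_jB_j.$$
Both the sum structure and the concavity are needed for a meaningful question. Without the former, one could take $G=V_B(p)$ on a single point. Without the latter, composing $F_{B,p}$ with a continuous surjection $\mathbb R\to\mathcal M_n$ would give dimension one.

A tuple has *rank one* if $B_j=b_j^\top$ for non-zero vectors $b_j$. Our main result matches the dimension $N$ exactly.

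**Theorem 1.4 (No Dimension Can Be Saved).** *For every $\Delta\ge0$ there is a constant $C$ such that the following holds for all $n\ge2$. There is a rank-one tuple of at most $Cn^4\log n$ vectors in $\mathbb Z^n$, with entries at most $Cn^3$ in absolute value, for which every $\Delta$-formulation has dimension at least $n(n+1)/2-1$.*

For approximation factors that grow with $n$, we have an explicit example.

**Theorem 1.5 (Large Approximation Factors).** *Let $B$ list each of the vectors $e_a\pm e_b$, $1\le a<b\le n$, twice. If $1\le\Delta\le n/256$, then every $\Delta$-formulation for $B$ has dimension at least $n^2/(1024\Delta)$.*

Particular tuples do admit savings. The two formulations of Theorem 1.2 live in the domain and in the codomain of the linear map $A\mapsto\sum_jB_j^\top A_jB_j$. A third formulation lives in its image,
$$\mathcal L_B:=\Big\{\sum_jB_j^\top A_jB_j:\ A_j\text{ symmetric}\Big\}.$$
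Call a rank-one tuple *connected* if there is no decomposition $\mathbb R^n=W_1\oplus W_2$ into non-zero subspaces with all $b_j\in W_1\cup W_2$.

**Theorem 1.6 (A Smaller Formulation and Its Optimality).** *Let $P_B\neq\emptyset$.*

1. *For maps of any rank, the objective $M\mapsto F_{B,p}(M^{-1})$ on $\mathcal L_B\cap\mathcal M_n$, with the induced metric, is an exact affine formulation of dimension $\dim\mathcal L_B-1$.*
2. *If $B$ is a connected rank-one tuple, then every exact affine formulation for $B$ has dimension at least $\dim\mathcal L_B-1$. So does every exact formulation for the doubled tuple $(B,B)$.*

For example, let $b_j=(1,x_j,\dots,x_j^{n-1})$ for $m\ge n^2$ distinct reals $x_j$. Then $\mathcal L_B$ is the space of Hankel matrices, so the least dimension of an exact affine formulation is $2n-2$. Both formulations of Theorem 1.2 have dimension $\Omega(n^2)$.

Our last result concerns formulations that, like $F_{B,p}$, use one manifold for all tuples.

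**Theorem 1.7 (Uniqueness in the Least Dimension).** *Let $Y$ be a connected complete Riemannian manifold of dimension at most $N$, with a smooth function $\varphi_b:Y\to\mathbb R$ for each non-zero $b\in\mathbb R^n$. Suppose that for every feasible rank-one datum, $-\sum_jp_j\varphi_{b_j}$ is geodesically concave with supremum $V_B(p)$, and that this supremum is attained when the datum is simple. Then there is a diffeomorphism $\iota:\mathcal M_n\to Y$ that multiplies the metric by a constant and satisfies $\varphi_b(\iota(X))=\log(b^\top Xb)$ for all $b$ and $X$.*

These results concern dimension and give no lower bound on running time. We do not determine the least dimension for each tuple of higher rank, or whether the dependence on $\Delta$ in Theorem 1.5 is tight.

Our lower bounds exchange halves of two inputs that share a solution. This idea comes from the study of message spaces in economics [MR74] and of continuous communication [Abe80]. Theorem 1.7 is analogous to Jordan's uniqueness theorem for the price mechanism [Jor82]. Those works assume that messages depend regularly on the input. Here the required continuity is derived from geodesic concavity, and it survives approximation.

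## 2 The Positive Definite Cone, Duality, and Rank-One Data

The facts in this section are standard; see [Bha07, Bar98, BCCT08].

**The Metric.** The metric on $\mathbb S^n_{++}$ is $g_X(H,H)=\operatorname{Tr}(X^{-1}HX^{-1}H)$. It is complete, and its distance is $d(X,Z)=\|\log(X^{-1/2}ZX^{-1/2})\|_F$. Congruences and inversion are isometries. The submanifold $\mathcal M_n$ is totally geodesic, and its geodesics through $I$ are the curves $e^{sH}$ with $H$ symmetric and traceless. By [Bha07, Theorem 6.1.4],
$$d(e^H,e^{H'})\ge\|H-H'\|_F.\tag{1}$$
For a unit vector $u$,
$$\frac{d^2}{ds^2}\Big|_{s=0}\log(u^\top e^{sH}u)=|Hu|^2-(u^\top Hu)^2.\tag{2}$$
This is non-negative, and it vanishes exactly when $u$ is an eigenvector of $H$.

The Riemannian gradient of a function $f$ at $M$ is $M\,Df(M)\,M$, where $Df$ is the Euclidean gradient. For $f(M)=F_{B,p}(M^{-1})$ this gives
$$\operatorname{grad}f(M)=-M+\sum_jp_jB_j^\top(B_jM^{-1}B_j^\top)^{-1}B_j.\tag{3}$$

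**Duality.** We need the relation between the two formulations also for data that are not simple.

**Lemma 2.1 (The Two Suprema Agree).** *Suppose $\sum_jp_jn_j=n$. Then $V_B(p)=\sup_{\mathcal M_n}F_{B,p}$, whether finite or not. If $A_j\succ0$ and $M=\sum_jp_jB_j^\top A_jB_j\succ0$, then $F_{B,p}(M^{-1})\ge L_{B,p}(A)$.*

*Proof.* If the maps with $p_j>0$ have a common kernel vector $v\neq 0$, the datum is infeasible and $F_{B,p}(I+svv^\top)\to\infty$. Otherwise, use the inequality $\log\det(PQ)\le\operatorname{Tr}(PQ)-k$ for positive definite $k\times k$ matrices. It gives
$$L_{B,p}(A)-F_{B,p}(M^{-1})=\sum_jp_j\log\det(A_jB_jM^{-1}B_j^\top)\le\operatorname{Tr}(MM^{-1})-n=0.$$
Conversely, given $X$, let $A_j=(B_jXB_j^\top)^{-1}$. Then $F_{B,p}(X)-L_{B,p}(A)=\log\det(MX)\le\operatorname{Tr}(MX)-n=0$. Lieb's theorem finishes the proof. $\square$

Thus $V_B$ is a finite supremum of affine functions on a polytope, so it is continuous on $P_B$ [Roc70, Theorem 10.2]. The lemma also shows that $V_{(B,B)}(p,p')=V_B(p+p')$.

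**Rank-One Data.** Taking $U=W^\perp$, the feasibility criterion in rank one becomes
$$\sum_jp_j=n,\qquad\sum_{j:\,b_j\in W}p_j\le\dim W\quad\text{for all subspaces }W.\tag{4}$$

**Lemma 2.2 (Prescribing the Maximizer).** *Let $B$ be a connected rank-one tuple and let $w_j>0$. Put $M=\sum_jw_jb_jb_j^\top$ and $p_j=w_jb_j^\top M^{-1}b_j$. Then $(B,p)$ is simple. On $\mathcal M_n$, the function $F_{B,p}$ has a unique maximizer, which is a multiple of $M^{-1}$. Its Hessian there is negative definite, and it tends to $-\infty$ at infinity.*

*Proof.* Replacing $b_j$ by $M^{-1/2}b_j$, we may assume $M=I$. The unit vectors $u_j=b_j/|b_j|$ then satisfy $\sum_jp_ju_ju_j^\top=I$. If $\Pi$ is the orthogonal projection onto $W$, then
$$\sum_{u_j\in W}p_j\le\sum_jp_j|\Pi u_j|^2=\dim W.$$
Equality forces all $u_j$ into $W\cup W^\perp$. Hence the datum is simple.

By (3), $I$ is a critical point. By (2), the Hessian vanishes in a traceless direction $H$ only if every $u_j$ is an eigenvector of $H$, and connectedness then gives $H=0$. The other claims follow from geodesic concavity. $\square$

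## 3 From Formulations to Continuous Maps

We show that a formulation gives a continuous map into $Y$ that separates certain pairs of exponent vectors.

Split the indices $[m]$ into two parts. A *product family* over a compact metric space $T$ is a map $p(s,t)=(p'(s),p''(t))\in P_B$, defined for all $s,t\in T$, where $p'$ and $p''$ are continuous and give the exponents of the two parts. Define
$$\operatorname{gap}(s,t):=V_B(p(s,s))+V_B(p(t,t))-V_B(p(s,t))-V_B(p(t,s)).$$

**Proposition 3.1 (Exchange).** *Given a $\Delta$-formulation on $Y$, a product family over $T$, and $\varepsilon>0$, there is a continuous map $y:T\to Y$ such that $y(s)=y(t)$ implies $\operatorname{gap}(s,t)\le4\Delta+2\varepsilon$.*

**Corollary 3.2 (A Criterion for Large Dimension).** *Let $T$ be a closed Euclidean ball of radius $R$ in $\mathbb R^k$. Suppose a product family over $T$ has $\operatorname{gap}(s,t)>4\Delta$ whenever $|s-t|\ge R$. Then every $\Delta$-formulation for $B$ has dimension at least $k$.*

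The proofs use two lemmas. The first selects approximate optimizers continuously, although exact optimizers may fail to exist or to be unique. The second is a classical width estimate in the style of Lebesgue and Alexandrov.

**Lemma 3.3 (Continuous Selection).** *Let $Y$ be a connected complete Riemannian manifold and $T$ a compact metric space. Let $(t,y)\mapsto h_t(y)\ge0$ be continuous on $T\times Y$. Suppose that each $h_t$ is geodesically convex with $\inf h_t\le c$. Then for every $\varepsilon>0$ there is a continuous $y:T\to Y$ with $h_t(y(t))\le c+\varepsilon$ for all $t$.*

**Lemma 3.4 (Width of a Ball).** *Let $T\subset\mathbb R^k$ be a closed ball of radius $R$. Every continuous map $y$ from $T$ to a manifold of dimension less than $k$ identifies two points at distance at least $R$.*

*Proof of Proposition 3.1.* Apply Lemma 3.3 with $c=2\Delta$ to
$$h_t(y)=V_B(p(t,t))+\Delta-G(p(t,t),y).$$
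We obtain a continuous map with $G(p(t,t),y(t))\ge V_B(p(t,t))-\Delta-\varepsilon$. If $y(s)=y(t)=y$, the sum structure gives
$$G(p(s,s),y)+G(p(t,t),y)=G(p(s,t),y)+G(p(t,s),y).$$
The right side is at most $V_B(p(s,t))+V_B(p(t,s))+2\Delta$, and the claim follows. $\square$

*Proof of Corollary 3.2.* The gap is continuous. By compactness, some $\varepsilon>0$ satisfies $\operatorname{gap}(s,t)>4\Delta+2\varepsilon$ for all $|s-t|\ge R$. Now combine Proposition 3.1 with Lemma 3.4. $\square$

We prove Lemma 3.3 by running the proximal point method (see [Bač14]) for a fixed number of small steps.

*Proof of Lemma 3.3.* Fix $o\in Y$. By compactness of $T$, there is $r\ge1$ such that every $t$ has a point $z_t$ with $d(o,z_t)\le r$ and $h_t(z_t)\le c+\varepsilon/2$. Put $E=1+\max_th_t(o)$. Choose $S$ so that
$$\frac{\varepsilon^2}8\int_0^S\frac{ds}{(r+\sqrt{2Es})^2}>E.\tag{5}$$
This is possible because the integral diverges as $S\to\infty$.

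The closed ball $\Omega$ of radius $\sqrt{2ES}$ about $o$ is compact. Hence there is $\delta>0$ such that, for every $x\in\Omega$, the open ball of radius $\delta$ about $x$ is geodesically convex and $d(x,\cdot)^2$ is strictly convex on it. Choose an integer $k$ so large that $\tau=S/k$ satisfies $\sqrt{2\tau E}<\delta$ and $\tau\varepsilon\le2$.

Let $y_0(t)=o$. For $0\le i<k$, let $y_{i+1}(t)$ minimize
$$z\mapsto h_t(z)+\frac{d(y_i(t),z)^2}{2\tau}.$$
A minimizer exists because closed balls are compact. Comparison with $z=y_i$ shows that every minimizer satisfies
$$d(y_i,y_{i+1})^2\le2\tau\big(h_t(y_i)-h_t(y_{i+1})\big).$$
So $h_t(y_i)$ is non-increasing in $i$, and each step has length less than $\delta$. Summing and applying Cauchy-Schwarz gives $d(o,y_i)\le\sqrt{2Ei\tau}$, so all iterates lie in $\Omega$. By the choice of $\delta$, each minimizer is unique. By induction, each map $y_i:T\to\Omega$ has a closed graph and is therefore continuous.

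Suppose that $h_t(y_k)>c+\varepsilon$ for some $t$. Then $h_t(y_i)-h_t(z_t)\ge\varepsilon/2$ for all $i$. Put
$$D_i=r+\sqrt{2Ei\tau}\ge d(y_i,z_t),\qquad\lambda=\frac{\tau\varepsilon}{2D_i^2}\le1.$$
Compare $y_{i+1}$ with the point a fraction $\lambda$ of the way along a shortest geodesic from $y_i$ to $z_t$. By convexity,
$$h_t(y_{i+1})\le h_t(y_i)-\frac{\lambda\varepsilon}2+\frac{\lambda^2D_i^2}{2\tau}=h_t(y_i)-\frac{\tau\varepsilon^2}{8D_i^2}.$$
By (5), the total decrease over $k$ steps exceeds $E$. This contradicts $h_t\ge0$, so $y_k$ is the required map. $\square$

*Proof of Lemma 3.4.* Center $T$ at the origin and suppose that all fibers have diameter less than $R$. By compactness, there are $R'<R$ and an open cover of $y(T)$ whose members have preimages of diameter at most $R'$. The covering dimension of $y(T)$ is less than $k$. So we may take the cover finite, with each point in at most $k$ members.

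Let $(\lambda_i)$ be a subordinate partition of unity, choose $t_i$ in the $i$-th preimage, and set $\psi(t)=\sum_i\lambda_i(y(t))t_i$. Then $|\psi(t)-t|\le R'$. The image of $\psi$ lies in finitely many affine subspaces of dimension less than $k$.

On the other hand, if $|x|\le R-R'$, the map $t\mapsto x+t-\psi(t)$ sends $T$ to itself. A Brouwer fixed point satisfies $\psi(t)=x$. So the image of $\psi$ contains a ball, a contradiction. $\square$

## 4 Proof of Theorem 1.4

We build a product family indexed by a large ball in $\mathcal M_n$. We start with the uniform distribution on the sphere, whose objective decreases away from its maximizer at a rate independent of $n$. Reweighting the sphere moves the maximizer to any prescribed $X$. We then show that a single sample of polynomial size imitates all these reweightings at once.

For a unit vector $u$ and $Z\in\mathcal M_n$, let
$$\ell_u(Z):=n\log(u^\top Zu),\qquad\Lambda(Z):=\mathbb E\,\ell_v(Z),$$
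where $v$ is uniform on the unit sphere. The function $\ell_u$ is geodesically convex by (2). It is twice the negative log-likelihood of the angular Gaussian model [Tyl87, AMR05].

**Lemma 4.1 (Dimension-Free Estimates).** *We have $\Lambda\ge0$, and $\Lambda(Z)\ge d(I,Z)/8$ whenever $d(I,Z)\ge1$. For each $r$ there is $K(r)$, independent of $n$, such that $\mathbb E\,\ell_v(Z)^2\le K(r)^2$ whenever $d(I,Z)\le r$.*

**Lemma 4.2 (One Sample for All Centers).** *For each $R\ge1$ there is $C$ such that the following holds for all $n$. Let $\mathcal B$ be the closed ball of radius $2R$ about $I$ in $\mathcal M_n$. There are $q\le Cn^4\log n$ non-zero integer vectors $b_j$, with entries at most $Cn^3$ in absolute value, and continuous functions $\pi_j:\mathcal B\to(0,1]$ with sum $1$, such that for $u_j=b_j/|b_j|$ the function*
$$f_X(Z):=\sum_{j=1}^q\pi_j(X)\,\ell_{u_j}(Z)+\Lambda(X^{-1})$$
*satisfies $|f_X(Z)-\Lambda(X^{-1/2}ZX^{-1/2})|\le1$ for all $X,Z\in\mathcal B$.*

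*Proof of Theorem 1.4.* Take $R=64\Delta+80$, and let $B$ list the vectors of Lemma 4.2 twice. For $X,X'$ within distance $R$ of $I$, let $p(X,X')=\frac n2\big(\pi(X),\pi(X')\big)$. On $\mathcal M_n$,
$$F_{B,p(X,X')}(Z)=-\tfrac12\big(f_X(Z)+f_{X'}(Z)\big)+c(X)+c(X'),\tag{6}$$
where $c(X)=\frac12\Lambda(X^{-1})-\frac n2\sum_j\pi_j(X)\log|b_j|^2$.

The two lemmas give $f_X(X)\le1$ and $f_X(Z)\ge-1$ for $d(X,Z)\le R/2$. They also give $f_X(Z)\ge R/16-1>1$ for $d(X,Z)=R/2$. By convexity along geodesics from $X$, the last bound persists at larger distances. Hence
$$f_X\ge-1\ \text{ everywhere},\qquad f_X(Z)\ge R/16-1\ \text{ if }d(X,Z)\ge R/2.\tag{7}$$
So (6) is bounded above, and $p(X,X')\in P_B$ by Lemma 2.1.

Evaluating (6) at $Z=X$ gives $V_B(p(X,X))\ge2c(X)-1$. If $d(X,X')\ge R$, then every $Z$ is at distance at least $R/2$ from $X$ or from $X'$. In that case (7) gives
$$V_B(p(X,X'))\le c(X)+c(X')-\tfrac12(R/16-2).$$
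The same bound holds with $X$ and $X'$ exchanged. Therefore
$$\operatorname{gap}(X,X')\ge R/16-4=4\Delta+1.$$

Finally, write $X=e^H$, where $H$ ranges over the ball of radius $R$ in the $N$-dimensional space of traceless symmetric matrices. By (1), the hypothesis of Corollary 3.2 holds with $k=N$. $\square$

It remains to prove the two lemmas.

*Proof of Lemma 4.1.* We use the identity
$$\mathbb E(v^\top Av)^2=\frac{(\operatorname{Tr}A)^2+2\|A\|_F^2}{n(n+2)}\qquad(A\text{ symmetric}).\tag{8}$$
Let $H$ be traceless with $\|H\|_F=1$. The function $\kappa(s)=\log(v^\top e^{sH}v)$ is the cumulant generating function of a distribution on $[-1,1]$. Exponential tilting by $s\ge0$ multiplies each probability by at least $e^{-2s}$, so $\kappa''(s)\ge e^{-2s}\kappa''(0)$. Since $\int_0^1(1-s)e^{-2s}ds\ge1/4$, we get
$$\kappa(1)\ge\kappa'(0)+\kappa''(0)/4.$$
We have $\mathbb E\kappa'(0)=0$. By (2) and (8), $n\,\mathbb E\kappa''(0)=1-\frac2{n+2}\ge\frac12$. Thus $\Lambda(e^H)\ge1/8$. The function $s\mapsto\Lambda(e^{sH})$ is convex and vanishes with its derivative at $0$. This proves both lower bounds.

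Now let $H$ be traceless with $\|H\|_F\le r$, and put $A=e^H-I$. Then
$$|\ell_v(e^H)|\le ne^r|v^\top Av|,\qquad\|A\|_F\le re^r,\qquad0\le\operatorname{Tr}A=\operatorname{Tr}(e^H-I-H)\le r^2e^r.$$
The moment bound follows from (8). $\square$

*Proof of Lemma 4.2.* Constants in this proof depend only on $R$.

*Reweighting.* For $X\in\mathcal M_n$, the vector $u=X^{-1/2}v/|X^{-1/2}v|$ has density
$$w_X(u)=(u^\top Xu)^{-n/2}=e^{-\ell_u(X)/2}$$
with respect to the uniform distribution [Tyl87]. It satisfies $\ell_u(Z)=\ell_v(X^{-1/2}ZX^{-1/2})-\ell_v(X^{-1})$. Hence
$$\Psi(X,Z):=\mathbb E\big[w_X(v)\ell_v(Z)\big]=\Lambda(X^{-1/2}ZX^{-1/2})-\Lambda(X^{-1}).$$
Put $K=1+K(4R)+K(2R)$. For $X,Z\in\mathcal B$, Lemma 4.1 gives $\mathbb E[w_X(v)\ell_v(Z)^2]\le K^2$. In particular, $|\Psi(X,Z)|\le K$.

*Truncation.* Put $\eta=1/(10K)$, $\Theta=e^{K/\eta}$ and $\bar w_X=\min(w_X,\Theta)$. If $w_X(u)>\Theta$, then $|\ell_u(X)|>K/\eta$. By Chebyshev's inequality, this event has probability at most $\eta^2$ under the density $w_X$. Together with Cauchy-Schwarz, this gives
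$$|\mathbb E\,\bar w_X(v)-1|\le\eta,\qquad\big|\mathbb E[\bar w_X(v)\ell_v(Z)]-\Psi(X,Z)\big|\le K\eta.\tag{9}$$

*Sampling.* For $X,Z\in\mathcal B$ and unit $u$, the functions $\bar w_X(u)$ and $\bar w_X(u)\ell_u(Z)$ are bounded by $O(n)$. They are $O(n^2)$-Lipschitz in $(X,Z,u)$ for the Frobenius and Euclidean norms. Indeed, $u^\top Zu\in[e^{-2R},e^{2R}]$, and $x\mapsto\min(e^{-x/2},\Theta)$ is $\Theta/2$-Lipschitz.

For a small constant $\gamma>0$, take a $\gamma/n^2$-net of $\mathcal B\times\mathcal B$ with $\exp(O(n^2\log n))$ points. Draw $q$ independent uniform unit vectors. By Hoeffding's inequality, each empirical mean at a net point deviates from its expectation by more than $\eta/2$ with probability at most $2\exp(-\Omega(q/n^2))$. So some sample of size $q=O(n^4\log n)$ has no such deviation.

Multiply each sampled vector by $n^3/\gamma$ and round it to a nearest integer vector $b_j$. The unit vector $u_j$ is within $\gamma/n^2$ of the sampled one. For small enough $\gamma$, the Lipschitz bound shows that
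$$a(X):=\frac1q\sum_j\bar w_X(u_j),\qquad a(X,Z):=\frac1q\sum_j\bar w_X(u_j)\ell_{u_j}(Z)$$
are within $\eta$ of the two expectations in (9), for all $X,Z\in\mathcal B$.

Set $\pi_j(X)=\bar w_X(u_j)/(q\,a(X))$. Since $|a(X)-1|\le2\eta$ and $|a(X,Z)-\Psi(X,Z)|\le2K\eta$,
$$\Big|\sum_j\pi_j(X)\ell_{u_j}(Z)-\Psi(X,Z)\Big|\le\frac{4K\eta}{1-2\eta}\le1.\qquad\square$$

## 5 Proof of Theorem 1.5

We place the exponents on a regular graph whose degree depends on $\Delta$, and shift weight between the two vectors of each edge. The Borsuk-Ulam theorem takes the place of Lemma 3.4.

*Proof of Theorem 1.5.* Normalizing the vectors changes $V_B$ by a constant, so we work with $u_{ab}^\pm=(e_a\pm e_b)/\sqrt2$. Let $k$ be the largest even integer that is at most $n/(64\Delta)$. Then $k\ge4$ and $k\ge n/(128\Delta)$. Fix a $k$-regular circulant graph on $[n]$. It has $\nu=nk/2$ edges.

For $\xi\in[-1,1]^\nu$, give $u^\pm_{ab}$ the exponent $(1\pm\xi_{ab}/2)/k$ if $ab$ is an edge, and $0$ otherwise. Call this exponent vector $\rho(\xi)$. Its entries sum to $n$.

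We verify (4). Given $W$, let $S=\{a:e_a\in W\}$. The edges inside $S$ carry total weight at most $|S|$. Any other edge with a vector in $W$ has both endpoints outside $S$, and only one of its two vectors lies in $W$. Consider the graph formed by these other edges. A component with $s\ge2$ vertices carries weight at most
$$\frac3{2k}\min\Big(\frac{ks}2,\frac{s(s-1)}2\Big)\le s-1.$$
The vectors of a spanning forest of this graph, together with the $e_a$ for $a\in S$, are linearly independent and lie in $W$. This proves (4).

Write $V(\xi)$ for twice the logarithm of the constant with exponents $\rho(\xi)$. The weighted sum of the matrices $u^\pm_{ab}(u^\pm_{ab})^\top$ is $I+Q$, where $Q_{ab}=\xi_{ab}/(2k)$ on edges and $Q$ vanishes elsewhere. For $\xi=0$, (3) shows that $I$ is a maximizer, so $V(0)=0$. In general, $\operatorname{Tr}Q=0$ and the eigenvalues of $Q$ lie in $[-1/2,1/2]$. Taking all $A_j=1$ in Lieb's formula gives
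$$V(\xi)\ge-\log\det(I+Q)\ge\frac{\|Q\|_F^2}4=\frac{|\xi|^2}{8k^2}.$$
The product family $p(\xi,\xi')=\frac12(\rho(\xi),\rho(\xi'))$ has value $V((\xi+\xi')/2)$. Hence $\operatorname{gap}(\xi,-\xi)\ge|\xi|^2/(4k^2)$.

Consider a $\Delta$-formulation of dimension $D$. We show that $D\ge nk/8$, and we may assume $2D<\nu$. Embed $Y$ in $\mathbb R^{2D}$ by Whitney's theorem, and take $y$ from Proposition 3.1.

The $2D$-skeleton of the cube is $(2D-1)$-connected, and $\xi\mapsto-\xi$ acts freely on it. By the Borsuk-Ulam theorem [Mat03, Proposition 5.3.2], every continuous odd map from it to $\mathbb R^{2D}$ has a zero. Applied to $y(\xi)-y(-\xi)$, this gives a point with $y(\xi)=y(-\xi)$ and $|\xi|^2\ge\nu-2D$. Therefore
$$\frac{\nu-2D}{4k^2}\le4\Delta+2\varepsilon.$$
Letting $\varepsilon\to0$ gives $2D\ge nk/2-16\Delta k^2\ge nk/4$. So $D\ge nk/8\ge n^2/(1024\Delta)$. $\square$

## 6 Proof of Theorem 1.6

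The submanifold $\mathcal L_B\cap\mathcal M_n$ need not be totally geodesic, so a geodesically concave function need not remain concave on it. Our objective does remain concave, because its gradient is tangent to the submanifold. The lower bound follows from Corollary 3.2 applied to a small ball.

*Proof of Part 1.* Since $P_B\ne\emptyset$, the maps $B_j$ have no common kernel. So $\mathcal L_B\cap\mathbb S^n_{++}$ is a non-empty open convex cone in $\mathcal L_B$. Its section $Y=\mathcal L_B\cap\mathcal M_n$ is a connected submanifold of dimension $\dim\mathcal L_B-1$. It is closed in $\mathbb S^n_{++}$, and hence complete. Its tangent space at $M$ is
$$\{H\in\mathcal L_B:\operatorname{Tr}(M^{-1}H)=0\}.$$

Let $p\in P_B$ and $f(M)=F_{B,p}(M^{-1})$. As inversion is an isometry, $f$ is geodesically concave on $\mathbb S^n_{++}$. For $M\in Y$, every term of (3) lies in $\mathcal L_B$, and
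$$\operatorname{Tr}\big(M^{-1}\operatorname{grad}f(M)\big)=-n+\sum_jp_jn_j=0.$$
So $\operatorname{grad}f$ is tangent to $Y$. If $\gamma$ is a geodesic of $Y$, its covariant acceleration in $\mathbb S^n_{++}$ is normal to $Y$. Therefore
$$(f\circ\gamma)''=\operatorname{Hess}f(\gamma',\gamma')+g(\operatorname{grad}f,\nabla_{\gamma'}\gamma')=\operatorname{Hess}f(\gamma',\gamma')\le0.$$

Finally, the matrix $M$ in Lemma 2.1 lies in $\mathcal L_B$, and $f$ is invariant under scaling. Thus $V_B(p)=\sup_AL_{B,p}(A)\le\sup_Yf\le V_B(p)$. $\square$

*Proof of Part 2.* Substituting $p+p'$ in an exact affine formulation for $B$ gives an exact formulation for $(B,B)$. So it suffices to treat the doubled tuple.

Let $k=\dim\mathcal L_B-1$ and $M_0=\sum_jb_jb_j^\top$. Choose a linear map $\delta:\mathbb R^k\to\mathbb R^m$ such that $t\mapsto\sum_j\delta_j(t)b_jb_j^\top$ is an isomorphism onto a complement of $\mathbb RM_0$ in $\mathcal L_B$. On a small ball $T$ about the origin, the weights $w_j(t)=1+\delta_j(t)$ are positive. No two of the matrices $M(t)=\sum_jw_j(t)b_jb_j^\top$ are proportional.

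Let $\rho(t)$ be the exponents that Lemma 2.2 assigns to $w(t)$, and let $p(s,t)=\frac12(\rho(s),\rho(t))$. The function $F$ of this datum is $\frac12(F_{B,\rho(s)}+F_{B,\rho(t)})$, and it attains its maximum by Lemma 2.2. For $s\ne t$ the two summands have no common maximizer, so this maximum is strictly less than $\frac12(V_B(\rho(s))+V_B(\rho(t)))$. Hence $\operatorname{gap}(s,t)>0$, and Corollary 3.2 applies with $\Delta=0$. $\square$

## 7 Proof of Theorem 1.7

Write $\beta_b(X)=\log(b^\top Xb)$. By differentiating the optimal value in $p$, we show that each $X\in\mathcal M_n$ corresponds to one point of $Y$ at which every $\varphi_b$ equals $\beta_b(X)$. We then show that convexity of all the $\beta_b$ determines the metric.

*Proof of Theorem 1.7.* Call a finite set $S$ of non-zero vectors *adapted* to $X\in\mathcal M_n$ if $X^{-1}$ is an interior point, in the space of symmetric matrices, of the cone generated by $\{bb^\top:b\in S\}$. Every $X$ has an adapted set, and finite supersets of an adapted set are adapted.

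For an adapted $S$, the matrices $bb^\top$ span all symmetric matrices. So $S$ is connected, and $\beta_S=(\beta_b)_{b\in S}$ is an injective immersion of $\mathcal M_n$. Define $\varphi_S$ in the same way. Write $X^{-1}=\sum_{b\in S}w_bbb^\top$ with all $w_b>0$, and let $p$ be the exponents from Lemma 2.2.

*Step 1: values at a minimizer.* All $p'$ near $p$ with sum $n$ give simple data. By Lemma 2.2 and the implicit function theorem, $\langle p',\beta_S\rangle$ has a unique minimizer $X(p')$, which is smooth in $p'$, and $X(p)=X$. The minimum value $-V_S(p')$ therefore has differential $\beta_S(X(p'))$ along the hyperplane $\sum_bp'_b=n$.

Let $y$ minimize $\langle p',\varphi_S\rangle$. Then $\langle p'',\varphi_S(y)\rangle\ge-V_S(p'')$ for nearby $p''$ in this hyperplane, with equality at $p'$. So $\varphi_S(y)-\beta_S(X(p'))$ is orthogonal both to $p'$ and to all vectors with sum zero. Hence
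$$\varphi_S(y)=\beta_S(X(p')).\tag{10}$$

*Step 2: uniqueness of the minimizer.* Let $y$ minimize $\langle p,\varphi_S\rangle$, and suppose that $\sum_b\delta_b\,d\varphi_b(y)=0$. For small $s\neq 0$, let $p'$ be $p+s\delta$ rescaled to have sum $n$. Then $y$ is a critical point of the geodesically convex function $\langle p',\varphi_S\rangle$, and hence a minimizer.

By (10), $\beta_S(X(p'))=\beta_S(X)$, so $X(p')=X$. It follows that $\sum_b\delta_b\,d\beta_b(X)=0$. Consequently
$$\operatorname{rank}d\varphi_S(y)\ge\operatorname{rank}d\beta_S(X)=N.$$
Thus $\dim Y=N$, and $\varphi_S$ is an immersion near $y$. The set of minimizers is geodesically convex, and by (10) it lies in one fiber of $\varphi_S$. As $y$ is isolated in this fiber, it is the only minimizer.

*Step 3: the map $\iota$.* Denote this minimizer by $\iota(X)$. By (10), the minimizer obtained from any adapted superset of $S$, with any positive weights representing $X^{-1}$, also minimizes $\langle p,\varphi_S\rangle$. So $\iota(X)$ does not depend on the choices made, and $\varphi_b(\iota(X))=\beta_b(X)$ for every $b\ne0$.

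For $X'$ near $X$, the same $S$ is adapted, and the exponents $p(X')$ can be chosen continuously. Take a small closed geodesic ball about $\iota(X)$. The function $\langle p(X),\varphi_S\rangle$ is strictly larger on its boundary than at its center. The same then holds for $p(X')$ when $X'$ is close to $X$. By convexity, $\iota(X')$ lies in the ball. So $\iota$ is continuous.

Since $\varphi_S\circ\iota=\beta_S$ and $\varphi_S$ is an immersion near $\iota(X)$, the map $\iota$ is a smooth injective immersion. The dimensions agree, so it is a diffeomorphism onto an open subset of $Y$.

*Step 4: the metric.* Let $g'$ be the pullback to $\mathcal M_n$ of the metric of $Y$. A basis with all exponents equal to $1$ is feasible. So $\sum_{i=1}^n\beta_{b_i}$ is $g'$-convex for every basis $b_1,\dots,b_n$. Letting all $b_i$ tend to $b$ shows that each $\beta_b$ is $g'$-convex.

We claim that $g'$ and $g$ have the same Levi-Civita connection. Congruences of determinant one permute the functions $\beta_b$, so it suffices to check this at $I$. The difference $\nabla-\nabla'$ of the two connections is a symmetric tensor. Let the traceless symmetric matrix $A$ be its value on $(H,H)$. By (2), $g'$-convexity of $\beta_u$ gives
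$$|Hu|^2-(u^\top Hu)^2+u^\top Au\ge0\qquad\text{for all unit }u.\tag{11}$$

Let $u_1,\dots,u_n$ be an orthonormal eigenbasis of $H$. By (11), $u_i^\top Au_i\ge0$. These numbers sum to $\operatorname{Tr}A=0$, so they all vanish. Each $u_i$ therefore minimizes both (2) and the left side of (11) on the sphere. It is then a critical point of their difference $u^\top Au$, which gives $Au_i=(u_i^\top Au_i)u_i=0$. Thus $A=0$, proving the claim.

It follows that $g'$ is parallel for $g$, and so it is invariant under the holonomy group of $\mathcal M_n$. This group is $SO(n)$ acting by conjugation on traceless symmetric matrices [Bes87, Chapter 10]. The action is irreducible, so $g'$ is a constant multiple of $g$. In particular, the open set $\iota(\mathcal M_n)$ is complete. Since $Y$ is connected, $\iota$ is onto. $\square$
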